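# Learning a gapped ground state together with its phase of matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polylogarithmically many copies of a many-body state do not suffice to learn it in trace distance, and learning it in quantum Wasserstein distance does not determine its phase. We ask whether so few copies can nevertheless yield an estimate in the correct phase. We show that they can, for every unique gapped ground state of a local Hamiltonian on a lattice of any dimension.

From $\epsilon^{-2}\operatorname{polylog}(n/\epsilon)$ copies of the $n$-qubit state, our procedure returns a local Hamiltonian that is joined to the unknown one by a gapped path. Its ground state is within $\epsilon n$ of the target in Wasserstein distance and reproduces the entanglement entropy of every region $A$ up to $\epsilon|\partial A|$. Only the gap is assumed. The bound concerns copies, not running time.

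The main tool is a rigidity theorem: two gapped ground states whose marginals on polylogarithmic balls agree to inverse-polylogarithmic accuracy differ, up to a small global error, by a shallow circuit of gates close to the identity.

## I. Introduction

An experiment on $n$ qubits usually supplies far fewer copies of its state than tomography requires. Even product states take $\Omega(n)$ copies to learn in trace distance [RS21]. With $\operatorname{polylog}(n)$ copies one must accept a weaker guarantee, and the question is how much physics that guarantee can retain.

**Ground State Tomography.** Onorati, Rouzé, Stilck França and Watson [ORSW23], building on [RS21], learn several classes of Gibbs states with decaying correlations to error $\epsilon n$ in the Wasserstein distance $W_1$. They either use continuity of the state in the coefficients of the Hamiltonian, or apply a transportation-cost inequality.

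Neither route is available for a general gapped ground state. The two ferromagnets $-\sum_{\langle i,j\rangle}Z_iZ_j\pm n^{-1}\sum_iZ_i$ have unique gapped ground states. Their coefficients differ by $2$ in $\ell_1$, and each ground state has excitation energy $2$ for the other Hamiltonian. Yet the two states are at distance $n$ in $W_1$.

**Learning the Phase.** The second task of [ORSW23], following [HKT+22], is to predict observables within a phase that is given in advance. Wasserstein tomography does not supply this phase: replacing $\epsilon n$ sites of a product state by a patch of toric code costs only $\mathcal O(\epsilon n)$ in $W_1$. Placing the two tasks side by side suggests a question.

> From $\operatorname{polylog}(n)$ copies of one unknown gapped ground state, can we find a Hamiltonian whose ground state is both close to it and in the same phase?

The obstacle is that the learner knows each local energy only to accuracy $1/\operatorname{polylog}(n)$. A candidate consistent with the data may therefore have excitation energy $n/\operatorname{polylog}(n)$, far above the gap.

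We answer the question positively. Local agreement between two gapped ground states can be amplified: a circuit close to the identity turns a local error $\eta$ into roughly $\eta^2$. After $\mathcal O(\log\log n)$ rounds the total energy lies far below the gap.

## II. Summary of main results

We place a qubit on each of the $n$ sites of $\Lambda=[-L,L]^D\cap\mathbb Z^D$, with the $\ell_\infty$ distance. We write $A(r)$ for the $r$-neighbourhood of a region $A$ in $\Lambda$, and $B(j,r)$ for the ball $\{j\}(r)$. The set of lattice edges between $A$ and $\Lambda\setminus A$ is $\partial A$.

Fix $r_0\in\mathbb N$ and $\gamma\in(0,1]$. Let $\mathcal G$ be the set of Hamiltonians
$$H=\sum_{j\in\Lambda}h_j,\qquad \operatorname{supp}h_j\subset B(j,r_0),\qquad \|h_j\|\le\tfrac12,$$
with a unique ground state and spectral gap at least $\gamma$. Unspecified constants depend only on $D$ and $r_0$. For a unit vector $|\psi\rangle$ we write $\psi$ for its density matrix, $\psi_A$ for a marginal, and $\langle X\rangle_\psi=\operatorname{tr}[\psi X]$.

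### A. Tomography of gapped ground states

#### 1. Preliminaries on Lipschitz observables

Following [DMTL21], set $\|O\|_{\rm Lip}=2\max_i\min_{O'}\|O-O'\|$, where $O'$ ranges over observables acting trivially on site $i$. The Wasserstein distance is
$$W_1(\omega,\omega')=\sup_{\|O\|_{\rm Lip}\le1}\operatorname{tr}[O(\omega-\omega')].$$

#### 2. Tomography that preserves the phase

**Theorem II.1 (Tomography of gapped ground states).** *Let $\epsilon,\delta\in(0,\frac12)$. There is a procedure which, given*
$$N=\operatorname{poly}\big(\gamma^{-1},\log(n/\epsilon)\big)\,\epsilon^{-2}\log(\delta^{-1})$$
*copies of the ground state $\psi$ of an unknown $H\in\mathcal G$, returns some $H'\in\mathcal G$. With probability at least $1-\delta$, this Hamiltonian and its ground state $\varphi$ have all of the following properties.*

*(i) For every region $A$, $\ W_1(\psi_A,\varphi_A)\le\epsilon|A|$.*

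*(ii) For every region $A$, the von Neumann entropies satisfy $|S(\psi_A)-S(\varphi_A)|\le\epsilon|\partial A|$.*

*(iii) There is a continuous path from $H$ to $H'$ of the form*
$$H_t=(1-s_t)H+s_tH'+\sum_ju_j(t),\qquad s_t\in[0,1],$$
*along which the ground state is unique and the gap is at least $\gamma/2$. Each $u_j(t)$ is supported within distance $\operatorname{poly}(\gamma^{-1},\log(n/\epsilon))$ of $j$. The norms of the $u_j(t)$ acting on any one site sum to at most $\epsilon$.*

Property (iii) is the sense in which the phase is learned. The power $\epsilon^{-2}$ is optimal, because (i) includes tomography of a single qubit. If $H$ is known to lie in a subset of $\mathcal G$, such as the gapped part of a family $H(x)$ containing several phases, then $H'$ can be taken from that subset.

**Proof ideas:** Theorem II.4 below provides a list of $e^{\operatorname{polylog}(n)}$ observables that determine any gapped ground state up to a circuit close to the identity. We estimate them by shadow tomography and return any consistent Hamiltonian. All three properties follow from the circuit (Appendix D).

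### B. Local rigidity of gapped ground states

**Definition II.2.** A *$(d,r,\theta)$-circuit* is a product of at most $d$ layers. Each layer consists of gates $e^{iK}$, with $K=K^\dagger$ and $\|K\|\le\theta$, on pairwise disjoint boxes of diameter at most $r$.

One of the two states to be compared need not have a Hamiltonian. It suffices that it is pure and satisfies the correlation bound used in [ORSW23].

**Condition II.3 (Exponential decay of correlations).** For observables $X,Y$ on disjoint regions $A,A'$,
$$|\langle XY\rangle_\psi-\langle X\rangle_\psi\langle Y\rangle_\psi|\le C_0\min\{|A|,|A'|\}\,\|X\|\|Y\|\,e^{-\operatorname{dist}(A,A')/\xi}.$$

**Theorem II.4 (Local rigidity).** *There are constants $c,\ell_0$ with the following property. Let $\ell\ge\max\{\ell_0,\log n,\gamma^{-1}\}$ be an integer, let $e^{-5\ell}\le\eta\le\ell^{-c}$, and let $\varphi$ be the ground state of $H'\in\mathcal G$.*

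*(a) Let $\psi$ be either the ground state of some $H\in\mathcal G$, or a pure state satisfying Condition II.3 with $C_0,\xi\le\ell$. Suppose that $\|\psi_B-\varphi_B\|_1\le\eta$ for all balls $B$ of radius $\ell^c$. Then some $(c\log\ell,\ \ell^c,\ \ell^c\eta)$-circuit $U$ satisfies*
$$\|U\psi U^\dagger-\varphi\|_1\le e^{-\ell}.$$

*(b) There is a set $\mathcal M$, independent of $H$ and $H'$, of at most $e^{\ell^c}$ observables of norm at most one, each supported on a ball of radius $\ell^c$, such that the following holds. If $\psi$ is the ground state of $H\in\mathcal G$ and $|\langle X\rangle_\psi-\langle X\rangle_\varphi|\le\eta$ for all $X\in\mathcal M$, then the conclusion of (a) holds.*

Thus gapped ground states in different phases can always be told apart on a polylogarithmic ball, with inverse-polylogarithmic advantage.

**Proof ideas:** We suppress powers of $\ell$. If $a$ is a local observable and the *vector* $a|\psi\rangle$ is small, then a nearby observable of small *operator norm* creates the same vector (Appendix B). We use this fact twice.

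First, it shows that a local observable having $|\varphi\rangle$ as an eigenvector distinguishes the two states only at order $\eta^2$. Second, it shows that $|\psi\rangle$ is essentially an eigenvector of $H'-V$, where $V$ has local terms of size $\eta$.

Together, these facts imply that first-order perturbation theory in $V$ accounts for the local difference between the states up to order $\eta^2$, whether or not $H'-V$ is gapped. We undo the first-order term by a circuit and repeat. The construction depends only on nearby interactions, which allows us to count the observables it uses (Appendix C).

### C. How local can the data be?

The balls in Theorem II.4 must grow with $n$, and the straight segment between two nearby gapped Hamiltonians need not be gapped.

**Proposition II.5.** *Let $D=2$, with suitable absolute constants $r_0,\gamma$. For every integer $w\ge3$ and every $\eta\in(0,1)$ there are $H,H'\in\mathcal G$ on $n=(w/\eta)^{\mathcal O(w)}$ qubits such that $\|h_j-h_j'\|\le\eta$ for all $j$, and $\|\psi_A-\varphi_A\|_1\le\eta$ whenever $|A|<w$. Nevertheless, a Pauli operator on $w$ qubits equals $+1$ on $\psi$ and $-1$ on $\varphi$, and $(H+H')/2$ has a degenerate ground state.*

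For $\eta=(\log n)^{-p}$ one can take $w=\Theta(\log n/\log\log n)$. A $(d,r,\theta)$-circuit changes the expectation of this Pauli operator by at most $2dw\theta$. For large fixed $p$, the conclusion of Theorem II.4 therefore fails for this pair.

## III. Comparison to previous work

### A. Previous work on many-body tomography

Rouzé and Stilck França [RS21] obtained polylogarithmic Wasserstein tomography for outputs of shallow circuits and for certain commuting Gibbs states. They conjectured an extension to states with decaying correlations, and named higher-dimensional gapped ground states as a target. The extension in [ORSW23] concerns thermal states. Theorem II.1(i) settles the case of unique gapped ground states. The entropy estimates of [ORSW23] have errors proportional to the volume of the region, whereas the error in (ii) is proportional to its boundary.

It is well known that a gapped ground state is determined by its marginals [CPF+10, SK14, YW23]. The energy argument behind this needs marginals of accuracy $\mathcal O(1/n)$, and hence polynomially many copies. We use that argument only after the local error has been reduced.

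### B. Previous work on phases of matter

The phase classifier of [HKT+22] assumes that a function of few-body marginals separates the phases. The algorithms of [KKR24, LL24] learn preparation circuits for states in the trivial phase from polynomially many copies. Unlike ours, they are computationally efficient. The hardness results of [SKYH25] concern running time and are compatible with our bound.

Quasi-adiabatic continuation [HW05, BMNS12] starts from a gapped path and produces a quasi-local unitary. Here no path is given. The converse passage from a circuit to a path is standard (see for instance [LPH26, Lemma A.6]), and we use it for (iii).

The stability theorems of [BHM10, MZ13] prove that a perturbed Hamiltonian remains gapped, under hypotheses such as frustration-freeness and local topological order. Theorem II.4 needs neither hypothesis. In exchange, it assumes that the second state is gapped or has decaying correlations, and that it is locally close to the first.

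### C. Origin of the techniques

The filters of Appendix A come from [HW05, Has06, Kit06]. Iterating first-order unitary corrections is a familiar strategy, used for example in [BHM10]. Proposition B.2 is a local, quantitative relative of Kadison's transitivity theorem [Kad57]. Related statements about creating or undoing local disturbances appear in [KAAV17, LFH26]. The shadow tomography routine is taken from [JHL26]. To our knowledge, the rigidity theorem and its reduction to a short list of observables are new.

## IV. Discussion and Conclusions

**Tomography.** A spectral gap alone makes a unique ground state learnable from polylogarithmically many copies. Our procedure measures copies jointly and searches over $\mathcal G$, and its logarithmic powers are large. We do not know whether single-copy measurements suffice for Theorem II.1, or whether the guarantee $W_1\le\epsilon n$ alone can be reached in every dimension with a number of copies independent of $n$.

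**Phases of Matter.** Local data of modest accuracy determine the phase of a gapped ground state, although Proposition II.5 shows that Hamiltonian coefficients of the same accuracy do not determine the state. It would be interesting to find a thermal version of Theorem II.4, with channels in place of gates and with decay of correlations assumed only at the two endpoints.

# Supplemental Material

## Appendix A: Preliminaries

Fix $\ell$ as in Theorem II.4, with $\ell_0$ sufficiently large. A quantity is *negligible* if its norm is at most $e^{-\ell^2/C}$ for a constant $C$, and $\approx$ denotes a negligible difference. Negligibility is preserved under square roots and under multiplication by $e^{\mathcal O(\ell)}$, and so under sums over $\Lambda$. All operators in Appendices A–C have norm $e^{\mathcal O(\ell)}$.

Let $H\in\mathcal G$ have ground state $\psi$. We subtract scalars so that $\langle h_j\rangle_\psi=0$. Then $\|h_j\|\le1$ and $H|\psi\rangle=0$. For each $j$, fix an $e^{-\ell^2}$-net of the Hermitian contractions on $B(j,r_0)$, of size $e^{\mathcal O(\ell^2)}$. The *rounded term* $\tilde h_j$ is an element of the net nearest to $h_j$.

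Let $f$ be the centred Gaussian density of standard deviation $\ell^2$, and let $f_1(t)=\operatorname{sgn}(t)\int_{|t|}^\infty f$. Define
$$F_H(X)=\int f(t)\,e^{iHt}Xe^{-iHt}\,dt,\qquad I_H(X)=\int f_1(t)\,e^{iHt}Xe^{-iHt}\,dt .$$

Each local operator below comes with a specified ball containing its support. Put $\rho=\ell^4$. For $X$ supported on a ball $B$, define $\mathcal F(X)$ and $\mathcal I(X)$ by the same formulas, with $H$ replaced by the sum of those $\tilde h_j$ for which $B(j,r_0)\subset B(\rho)$.

**Lemma A.1.** *Let $X,Y$ be Hermitian local operators, with $X$ supported on $B$. Then $\mathcal F(X)$ and $\mathcal I(X)$ are Hermitian and supported on $B(\rho)$. Their norms are at most $\|X\|$ and $\ell^2\|X\|$, respectively. Moreover:*

*(a) $\mathcal F(X)\approx F_H(X)$ and $\mathcal I(X)\approx I_H(X)$;*

*(b) $\mathcal F(X)|\psi\rangle\approx\langle X\rangle_\psi|\psi\rangle$;*

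*(c) $X\approx\mathcal F(X)-i[H,\mathcal I(X)]$ and $H\approx\sum_j\mathcal F(\tilde h_j)$;*

*(d) $\big\langle[Y,\mathcal I(X)]+[\mathcal I(Y),X]\big\rangle_\psi\approx0$.*

*Proof.* The norm bounds follow from $\int f=1$ and $\int|f_1|=\int|t|f\le\ell^2$.

For (a), the times $|t|>\ell^3$ carry negligible weight. By the Lieb–Robinson bound [CLMP15, Lemma 5.5], discarding the terms of $H$ not contained in $B(\rho)$ changes $e^{iHt}Xe^{-iHt}$ by at most $C|B|\|X\|e^{v|t|-\mu\rho}$, for constants $C,v,\mu>0$. By Duhamel's formula, rounding changes it by at most $2n|t|e^{-\ell^2}\|X\|$. Both errors are negligible for $|t|\le\ell^3$.

It now suffices to check the remaining claims for $F_H$ and $I_H$. We have $F_H(X)|\psi\rangle=e^{-\ell^4H^2/2}X|\psi\rangle$ and $\ell^4\gamma^2\ge\ell^2$, which gives (b). Since $f_1'=\delta_0-f$, integration by parts gives $i[H,I_H(X)]=F_H(X)-X$. Together with $F_H(H)=H$, this gives (c). Finally, (d) holds because $\psi$ is stationary and $f_1$ is odd. ∎

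For $H'$ and $\varphi$ we make the same definitions, with $\langle h'_j\rangle_\varphi=0$, and write $\tilde h_j'$, $\mathcal F'$, $\mathcal I'$.

## Appendix B: Small vectors are created by small operators

We first show that a positive local operator is dominated by its time average.

**Lemma B.1.** *If $0\le Y\le4$ is supported on a ball $B$, then*
$$Y\le C\ell^6|B|\,F_H(Y)+4\ell^4e^{-\ell^2}.$$

*Proof.* Let $b=(2r_0+1)^D$ and $m=\ell^2$. Expand $\operatorname{ad}_H^m(Y)$ into nested commutators. After $i$ commutators, each summand is supported on at most $(i+1)b|B|$ sites, and each site meets at most $b$ terms of $H$. Hence
$$\|\operatorname{ad}_H^m(Y)\|\le4\,m!\,(2b^2|B|)^m.$$

For a unit vector $|\zeta\rangle$, put $u(t)=\langle\zeta|e^{iHt}Ye^{-iHt}|\zeta\rangle\ge0$. Let $p$ be its Taylor polynomial of degree $m-1$ at zero, and let $t_0=(2eb^2|B|)^{-1}$. The bound above gives $|u-p|\le4e^{-m}$ on $[-t_0,t_0]$.

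Expand $p$ in the Legendre polynomials of this interval. They are bounded by one, so the $k$-th coefficient has modulus at most $\frac{2k+1}{2t_0}\int_{-t_0}^{t_0}|p|$. Summing over $k<m$ yields
$$u(0)=p(0)\le\frac{m^2}{2t_0}\int_{-t_0}^{t_0}|p|\le\frac{m^2}{2t_0}\int_{-t_0}^{t_0}u+4m^2e^{-m}.$$
On $[-t_0,t_0]$ we have $f\ge1/(5\ell^2)$. Since $u\ge0$, the last integral is at most $5\ell^2\langle\zeta|F_H(Y)|\zeta\rangle$. ∎

**Proposition B.2.** *Let $\psi$ be of either kind allowed in Theorem II.4(a). Let $a$ be Hermitian and supported on a ball $B$, with $\|a\|\le2$, and let $s\ge e^{-5\ell}$. There is a Hermitian operator $\mathcal V(a,s)$ supported on $B(\rho)$ such that*
$$\|\mathcal V(a,s)\|\le C_1\ell^3|B|^{1/2}s,$$
*where $C_1\ge1$ is a constant. If in addition $\|a|\psi\rangle\|\le s$, then*
$$\mathcal V(a,s)|\psi\rangle\approx a|\psi\rangle .$$
*When $\psi$ is the ground state of $H\in\mathcal G$, the operator $\mathcal V(a,s)$ depends only on $a$, $B$, $s$ and the rounded terms at sites of $B(\rho)$.*

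*Proof.* Write $\sigma=\|a|\psi\rangle\|$.

*Gapped ground states.* Let $P$ be the spectral projector of $\mathcal F(a^2)\ge0$ for the interval $[0,2s^2]$, and set
$$\mathcal V(a,s)=aP+Pa-PaP .$$
By Lemmas B.1 and A.1(a), $\|aP\|^2=\|Pa^2P\|$ is at most $2C\ell^6|B|s^2$ plus a negligible term. This proves the norm bound.

Suppose $\sigma\le s$. On the range of $1-P$ we have $\mathcal F(a^2)-\sigma^2\ge s^2$. Lemma A.1(b) therefore gives
$$\|(1-P)|\psi\rangle\|\le s^{-2}\,\|(\mathcal F(a^2)-\sigma^2)|\psi\rangle\|\approx0 .$$
The claim follows from $a-\mathcal V(a,s)=(1-P)a(1-P)$.

*Pure states with decaying correlations.* If $\sigma\notin[e^{-\ell^2},s]$, take $\mathcal V(a,s)=0$. Otherwise put $|\chi\rangle=a|\psi\rangle/\sigma$. Applying Condition II.3 to $a$ and $a^2$ gives, in trace norm,
$$\operatorname{tr}_{B(\rho)}|\chi\rangle\langle\psi|\approx\langle\psi|\chi\rangle\,\psi_{B(\rho)^c},\qquad \operatorname{tr}_{B(\rho)}|\chi\rangle\langle\chi|\approx\psi_{B(\rho)^c}.$$
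Indeed, both errors are at most $4\ell n\,e^{2\ell^2-\ell^3}$.

Add an auxiliary qubit and consider the unit vectors
$$\tfrac1{\sqrt2}\big(|0\rangle|\psi\rangle+|1\rangle|\chi\rangle\big),\qquad \tfrac1{\sqrt2}\big(|0\rangle|\chi\rangle+|1\rangle|\psi\rangle\big).$$
Since $\langle\psi|\chi\rangle$ is real, their partial traces over $B(\rho)$ differ negligibly in trace norm. By Uhlmann's theorem, some unitary $u$ on $B(\rho)$ satisfies both $u|\psi\rangle\approx|\chi\rangle$ and $u|\chi\rangle\approx|\psi\rangle$. Take $\mathcal V(a,s)=\sigma(u+u^\dagger)/2$. ∎

## Appendix C: Proof of the rigidity theorem

### 1. Construction of the circuit

The construction has $T=\lceil\log_2(8\ell)\rceil$ rounds. Its length scales are
$$R_0=0,\qquad q_k=r_0+3\rho+2R_k,\qquad R_{k+1}=R_k+2^{D+2}q_k .$$
The $q_k$ grow by a constant factor per round. Consequently, the three numbers
$$R=4Tq_T,\qquad \kappa=C_1\ell^3(2R+1)^{D/2},\qquad M_0=32(2R+1)^D\kappa^2\ell^2$$
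are all $\ell^{\mathcal O(1)}$. We also use accuracies $\eta_k\in[e^{-5\ell},1]$. They are chosen in Subsection 3 and do not depend on the states.

Start with $U_0=1$. Suppose that $U_k$ has been built, and that conjugation by $U_k$ or $U_k^\dagger$ enlarges supports by a distance of at most $R_k$. Write
$$|\psi_k\rangle=U_k|\psi\rangle,\qquad \Delta_k(X)=\langle X\rangle_{\psi_k}-\langle X\rangle_\varphi,\qquad \mathcal V_k(a,s)=U_k\,\mathcal V(U_k^\dagger aU_k,s)\,U_k^\dagger .$$
If $a$ is supported on $B$, then $\mathcal V_k(a,s)$ is supported on $B(\rho+2R_k)$. We only apply $\mathcal V$ on balls of radius at most $R$, so Proposition B.2 gives
$$\|\mathcal V_k(a,s)\|\le\kappa s,\qquad\text{and}\qquad \mathcal V_k(a,s)|\psi_k\rangle\approx a|\psi_k\rangle\ \text{ if }\ \|a|\psi_k\rangle\|\le s. \tag{C.1}$$

In round $k$, define
$$g_j=\mathcal F'(\tilde h_j'),\qquad v_j=\mathcal V_k(g_j,8\kappa\eta_k),\qquad K_j=\mathcal I'(v_j),$$
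and put $V=\sum_jv_j$ and $K=\sum_jK_j$. Both $v_j$ and $K_j$ are supported on $B(j,q_k)$, and
$$\|v_j\|\le8\kappa^2\eta_k,\qquad\|K_j\|\le8\kappa^2\ell^2\eta_k. \tag{C.2}$$

Tile $\mathbb Z^D$ by cubes $Q$ with $2q_k$ sites per side, and give them $2^D$ colours according to the parities of their positions. Cubes of the same colour have disjoint $q_k$-neighbourhoods. The gates $\exp(i\sum_{j\in Q\cap\Lambda}K_j)$ therefore form $2^D$ layers, on boxes of diameter less than $4q_k$. Let $W_k$ be the product of these layers, and set $U_{k+1}=W_kU_k$. This circuit enlarges supports by at most $R_{k+1}$, as required.

### 2. One round squares the error

A *test* is a Hermitian contraction with a specified supporting ball. Let $X$ be a test on a ball $B$ of radius at most $R-3q_k$. Its *derived tests in round $k$* are
$$X_{x,s}=\frac{\{\mathcal V_k(a_x,s),\,a_x\}}{4\kappa s},\qquad\text{where } a_x=|\mathcal F'(X)-x|^{1/2},$$
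for $x\in e^{-\ell^2}\mathbb Z\cap[-1,1]$ and $s\in2^{\mathbb Z}\cap[e^{-5\ell},2]$, together with
$$X_*=\frac{i[V,\mathcal I'(X)]+i[K,X]}{M_0\eta_k}.$$

All of these are Hermitian and supported on $B(3q_k)$. The $X_{x,s}$ are contractions by (C.1) and $\|a_x\|\le\sqrt2$. The operator $X_*$ is a contraction by (C.2), because at most $(2R+1)^D$ indices $j$ contribute to each commutator.

**Lemma C.1.** *Let $x$ be a grid point with $|x-\langle X\rangle_\varphi|\le e^{-\ell^2}$, and suppose that $|\Delta_k(X_{x,s})|\le\eta_k$ for all $s$. Then $J=\mathcal F'(X)-x$ satisfies*
$$|\langle J\rangle_{\psi_k}|\le25\kappa^2\eta_k^2,\qquad\|J|\psi_k\rangle\|\le8\kappa\eta_k .$$

*Proof.* Let $a=|J|^{1/2}$ and $\sigma=\|a|\psi_k\rangle\|$. We have $|\langle J\rangle_{\psi_k}|\le\sigma^2$ and $\|J|\psi_k\rangle\|\le\sqrt2\,\sigma$. It therefore suffices to prove $\sigma\le5\kappa\eta_k$.

This is immediate if $\sigma<e^{-5\ell}$. Otherwise, choose an admissible $s\in[\sigma,2\sigma)$. By Lemma A.1(b), $\|a|\varphi\rangle\|^2\le\|J|\varphi\rangle\|\approx0$, so $\langle X_{x,s}\rangle_\varphi\approx0$. By (C.1),
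$$\langle X_{x,s}\rangle_{\psi_k}\approx\frac{2\sigma^2}{4\kappa s}\ge\frac{\sigma}{4\kappa}.$$
Thus $\sigma/(4\kappa)$ exceeds $\eta_k$ by at most a negligible amount. ∎

**Proposition C.2.** *There is a number $M=\ell^{\mathcal O(1)}$, at least one and independent of $k$ and of the accuracies, with the following property. Suppose that $|\Delta_k|\le\eta_k$ on the round-$k$ derived tests of $X$ and of every $\tilde h_j'$. Then*
$$|\Delta_{k+1}(X)|\le M\eta_k^2.$$

*Proof.* Lemma C.1, applied to $\tilde h_j'$ with $x=0$, gives $\|g_j|\psi_k\rangle\|\le8\kappa\eta_k$. By (C.1), $g_j|\psi_k\rangle\approx v_j|\psi_k\rangle$. Summing over $j$ and using Lemma A.1(c), we obtain
$$H'|\psi_k\rangle\approx V|\psi_k\rangle .$$
Since $H'$ and $V$ are Hermitian, it follows that $\langle[H',\mathcal I'(X)]\rangle_{\psi_k}\approx\langle[V,\mathcal I'(X)]\rangle_{\psi_k}$.

Now choose $x$ and $J$ for the test $X$ as in Lemma C.1. Lemma A.1(c) gives $X\approx x+J-i[H',\mathcal I'(X)]$, and hence
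$$\Delta_k(X)\approx\langle J\rangle_{\psi_k}-\big\langle i[V,\mathcal I'(X)]\big\rangle_{\psi_k}. \tag{C.3}$$

Only gates contained in $B(2^{D+2}q_k)$ affect $W_k^\dagger XW_k$. By (C.2), the norms of their generators sum to some $\Theta\le\ell^{\mathcal O(1)}\eta_k$. Multiply every generator by $t$. As a function of $t$, the conjugated operator has derivative $-i[K,X]$ at zero, and its second derivative has norm at most $4\Theta^2$. Taylor's theorem gives
$$\big|\Delta_{k+1}(X)-\Delta_k(X)+\langle i[K,X]\rangle_{\psi_k}\big|\le2\Theta^2. \tag{C.4}$$

Combining (C.3) and (C.4), we find that up to a negligible error
$$|\Delta_{k+1}(X)|\le|\langle J\rangle_{\psi_k}|+M_0\eta_k\,|\langle X_*\rangle_{\psi_k}|+2\Theta^2 .$$
The first term is at most $25\kappa^2\eta_k^2$ by Lemma C.1. For the second, apply Lemma A.1(d) to $H'$ with $Y=v_j$ and sum over $j$. This gives $\langle X_*\rangle_\varphi\approx0$, and so $|\langle X_*\rangle_{\psi_k}|\le2\eta_k$. The negligible errors are uniform in $k$ and are smaller than $e^{-10\ell}\le\eta_k^2$. The result follows. ∎

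### 3. Proof of Theorem II.4

Take $c$ large enough that $M\eta\le\frac12$, and set
$$\eta_0=\eta,\qquad\eta_{k+1}=\max\{M\eta_k^2,\ e^{-5\ell}\}.$$
By induction, $\eta_k\le\eta$ and $\eta_k\le\max\{2^{-2^k}/M,\ e^{-5\ell}\}$. Since $2^T\ge8\ell$, we have $\eta_T=e^{-5\ell}$.

Define families of tests backwards. Let $\mathcal T_T=\{\tilde h_j':j\in\Lambda\}$. Let $\mathcal T_k$ consist of $\mathcal T_T$ and all round-$k$ derived tests of members of $\mathcal T_{k+1}$. The tests in $\mathcal T_k$ have radius at most $r_0+3(T-k)q_T$, so all the radius conditions above hold.

Assume that
$$|\Delta_0(X)|\le\eta\quad\text{for all }X\in\mathcal T_0. \tag{C.5}$$
By Proposition C.2 and induction, $|\Delta_k|\le\eta_k$ on $\mathcal T_k$ for every $k\le T$. Using the gap of $H'$ at the last step,
$$\gamma\big(1-|\langle\varphi|\psi_T\rangle|^2\big)\le\langle H'\rangle_{\psi_T}\le n\big(e^{-5\ell}+2e^{-\ell^2}\big)\le2e^{-4\ell}.$$
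Therefore $\|\psi_T-\varphi\|_1\le2\sqrt{2\ell}\,e^{-2\ell}\le e^{-\ell}$.

The circuit $U=U_T$ has $2^DT$ layers. Its gates have diameter at most $4q_T$, and by (C.2) their generators have norm at most $\ell^{\mathcal O(1)}\eta$. For large $c$ it is thus a $(c\log\ell,\ell^c,\ell^c\eta)$-circuit. The hypothesis of (a) implies (C.5) once $\ell^c\ge R$. This proves (a).

For (b), let $\mathcal M$ be the union of the families $\mathcal T_0$ over all pairs $H,H'\in\mathcal G$. The hypothesis of (b) then implies (C.5), and it remains to count $\mathcal M$.

The maps $\mathcal F'$, $\mathcal I'$ and $\mathcal V$ use only rounded terms at sites of the ball on which their output is supported. The thresholds $8\kappa\eta_k$ do not depend on $H$ or $H'$. Conjugating an operator on $B$ by $U_k$ or $U_k^\dagger$ uses only gates whose boxes lie in $B(R_k)$. By induction on $k$, the operators $v_j$ and $K_j$ therefore depend only on the rounded terms at sites of $B(j,q_k)$, and each gate depends only on those in its own box.

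A member of $\mathcal T_0$ arises from some $\tilde h'_j$ by at most $T$ derivations. It is thus determined by:

- the site $j$, for which there are $n$ choices;
- the sequence of labels $(x,s)$ or $*$, for which there are $e^{\mathcal O(T\ell^2)}$ choices;
- the rounded terms of $H$ and $H'$ at sites of $B(j,R)$, for which there are $e^{\mathcal O(R^D\ell^2)}$ choices.

Hence $|\mathcal M|\le e^{\ell^c}$ for large $c$. ∎

*Remark C.3.* Rounding is needed only for (b). If we omit it in (a), with both states gapped, then every generator lies in the algebra generated by the terms of $H$ and $H'$. The gates therefore respect any symmetry shared by all these terms, and (a) also applies to symmetry-protected phases.

## Appendix D: Tomography of gapped ground states

We use two known results.

**Lemma D.1 ([JHL26, Theorem 1.2]).** *For any operators $0\le E_1,\dots,E_m\le1$ in finite dimension, $\mathcal O(\eta^{-2}\log m\,\log(m/\delta))$ copies of an unknown state suffice to estimate all their expectations within $\eta$, with probability at least $1-\delta$.*

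**Lemma D.2 ([Win16, Lemma 2]).** *If two states on $AA'$ satisfy $\frac12\|\omega-\omega'\|_1\le\theta\le1$, then their conditional entropies $S(A|A')$ differ by at most*
$$2\theta\log\dim\mathcal H_A+(1+\theta)\log(1+\theta)-\theta\log\theta.$$

*Proof of Theorem II.1.* Let
$$\ell=\big\lceil\max\{\ell_1,\ \gamma^{-1},\ 3\log(n/\epsilon)\}\big\rceil,\qquad\eta=\epsilon\,\ell^{-c'},$$
where first $c'\ge c$ and then $\ell_1\ge\ell_0$ are chosen sufficiently large. Then $e^{-5\ell}\le\eta\le\ell^{-c}$.

Apply Lemma D.1 to the operators $(1+X)/2$, with $X\in\mathcal M$, to estimate every $\langle X\rangle_\psi$ within $\eta/2$. This takes $\ell^{\mathcal O(1)}\epsilon^{-2}\log(\delta^{-1})$ copies. Return any $H'\in\mathcal G$ whose ground state matches all the estimates within $\eta/2$, or an arbitrary element of $\mathcal G$ if there is none.

Suppose the estimates are accurate. Then $H$ itself is a candidate, so the output satisfies the hypothesis of Theorem II.4(b). Let $U$ be the resulting circuit, and write $d=c\log\ell$ and $\theta=\ell^c\eta$.

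*(i) Wasserstein distance.* Let $O$ be supported on $A$, with $\|O\|_{\rm Lip}\le1$. Let $\tau_Q$ denote the normalised partial trace over $Q$. Tracing out one site at a time gives $\|O-\tau_Q(O)\|\le|Q\cap A|$.

A gate on $Q$ commutes with $\tau_Q(O)$, so in any state it changes the expectation of $O$ by at most $2\theta|Q\cap A|$. A whole layer therefore changes it by at most $2\theta|A|$. Also, $O$ is within $|A|$ of a scalar, so replacing $U\psi U^\dagger$ by $\varphi$ costs at most $|A|e^{-\ell}$. Thus
$$W_1(\psi_A,\varphi_A)\le(2d\theta+e^{-\ell})|A|\le\epsilon|A| .$$

*(ii) Entanglement entropy.* If $\partial A$ is empty, both entropies vanish, so assume $|\partial A|\ge1$. A gate can change the entropy of $A$ only if its box $Q$ meets both $A$ and its complement. Such a box contains an edge of $\partial A$, so each layer has at most $|\partial A|$ of these gates.

Write $S(A)=S(A\setminus Q)+S(A\cap Q\,|\,A\setminus Q)$. The gate leaves the first term unchanged. By Lemma D.2, it changes the second by at most
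$$\theta\big(2|Q|+2+\log\theta^{-1}\big)\le\ell^{\mathcal O(1)}\eta .$$
By the same lemma, replacing $U\psi U^\dagger$ by $\varphi$ changes the entropy by at most $(2n+2+\ell)e^{-\ell}\le\epsilon/2$. For large $c'$ the total is at most $\epsilon|\partial A|$.

*(iii) Gapped path.* For $t\in[0,1]$, obtain $U(t)$ from $U$ by multiplying every generator by $t$. The first part of the path is
$$U(t)HU(t)^\dagger=H+\sum_ju_j(t),\qquad u_j(t)=U(t)h_jU(t)^\dagger-h_j ,$$
along which the spectrum is constant. The term $u_j(t)$ is supported on $B(j,r_0+d\ell^c)$. At most $d(2r_0+1)^D$ gates meet the support of $h_j$, so
$$\|u_j(t)\|=\|[U(t),h_j]\|\le2\theta d(2r_0+1)^D.$$
The norms of the terms acting on one site thus sum to at most $\ell^{\mathcal O(1)}\eta\le\epsilon$.

The second part of the path is
$$G_s=(1-s)UHU^\dagger+sH'=(1-s)H+sH'+(1-s)\sum_ju_j(1).$$
With the ground energies normalised to zero, $G_s\ge\gamma(1-\varphi)-\gamma e^{-\ell}$. Its second eigenvalue is therefore at least $\gamma(1-e^{-\ell})$. Evaluating $G_s$ on $U|\psi\rangle$ shows that its lowest eigenvalue is at most $ne^{-\ell}\le\gamma/4$. The gap is thus at least $\gamma/2$. ∎

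*Remark D.3.* The measurements can be made spatially local. Group the observables of $\mathcal M$ by their ball $B(j,R)$, and treat each group separately with failure probability $\delta/n$. Balls whose centres are congruent modulo $2R+1$ are disjoint and can share copies, so this costs only a factor $\ell^{\mathcal O(1)}$. In this form, the earlier protocol of [BO21] can replace Lemma D.1, giving $\epsilon^{-4}$ in place of $\epsilon^{-2}$.

## Appendix E: Growing marginals are necessary

*Proof of Proposition II.5.* We use the toric code on a long, thin cylinder. Put qubits on the edges of the grid $\mathbb Z_w\times\{1,\dots,m\}$, and call its $m$ cycles $\mathbb Z_w\times\{y\}$ *rings*. Let $\mathsf A_v$ be the product of Pauli $X$ over the edges at a vertex $v$, and let $\mathsf B_p$ be the product of $Z$ around a plaquette $p$. Set
$$H=-\sum_v\mathsf A_v-\sum_p\mathsf B_p-\lambda\sum_{e\text{ in a ring}}Z_e,\qquad\lambda=\frac{\eta^2}{32w^3}.$$
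The product $\Omega_y$ of $Z$ around ring $y$ commutes with $H$, and so does every $\mathsf B_p$.

*Reduction to rings.* Fix a joint eigenspace of these operators. Its $Z$-configurations have the form $z_{vv'}=s_{vv'}\tau_v\tau_{v'}$, with fixed signs $s$ and with vertex spins $\tau$ defined up to a global flip. In these variables, $H+\sum_p\mathsf B_p$ is a sum of independent ring Hamiltonians
$$-\sum_v\tau_v^x-\lambda\sum_{vv'}s_{vv'}\tau_v^z\tau_{v'}^z,$$
restricted to states that are even under the global flip. Since $\lambda w\le\frac12$, each ring has a unique ground state, which is even, and a gap of at least one. Its ground energy $E_\pm$ depends only on $\Omega_y=\pm1$.

*The splitting.* The numbers $E_\pm$ are the lowest energies of the periodic chain $-\sum_eX_eX_{e+1}-\lambda\sum_eZ_e$ in the sectors $\prod_eZ_e=\pm1$. In the $X$ basis this chain is a potential bounded by $w$, minus $\lambda$ times the adjacency matrix of the hypercube.

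By Perron–Frobenius, its normalised ground state $\pi$ is positive and lies in the $+$ sector. The eigenvalue equation gives $3w\,\pi(x)\ge\lambda\,\pi(x')$ for adjacent $x,x'$. Hence $\min\pi\ge(\lambda/6w)^w$.

Write a unit vector of the $-$ sector as $\pi u$. Then $u(-x)=-u(x)$ and $\max|u|\ge1$, so $u$ changes by at least $2/w$ across some edge of the hypercube. The energy of $\pi u$ above $E_+$ equals $\lambda\sum_{\{x,x'\}}\pi(x)\pi(x')|u(x)-u(x')|^2$, summed over the edges. Therefore
$$E_--E_+\ge\lambda\,(2/w)^2(\lambda/6w)^{2w}.$$

Choose $m=(w/\eta)^{\mathcal O(w)}$ such that $m(E_--E_+)\ge1$. A sector with some $\mathsf B_p=-1$ costs energy at least $2$. If all $\mathsf B_p=1$, then all the $\Omega_y$ coincide, and the value $-1$ costs at least $1$. Thus $H$ has a unique ground state $\psi$, on which $\Omega_1=+1$, and its gap is at least one.

*The second Hamiltonian.* Let $\bar X_i$ be the product of $X$ over the $i$-th edge of every ring. It commutes with all $\mathsf A_v$ and $\mathsf B_p$ and anticommutes with $\Omega_1$. Set $H'=\bar X_0H\bar X_0$. This changes only the sign of one field term in each ring, so each term changes by at most $2\lambda$.

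The ground state of $H'$ is $|\varphi\rangle=\bar X_0|\psi\rangle$, on which $\Omega_1=-1$. The midpoint $(H+H')/2$ commutes with both $\bar X_0$ and $\Omega_1$, so all its levels are degenerate.

*Local closeness.* Since $E_+\le-w$, we have $\sum_{v\in\text{ring}}\langle1-\mathsf A_v\rangle_\psi\le\lambda w$ for each ring. Hence $\|(1-\mathsf A_v)|\psi\rangle\|\le\sqrt{2\lambda w}$.

If $|A|<w$, some $\bar X_i$ acts trivially on $A$, and $\bar X_0$ equals $\bar X_i$ times a product of operators $\mathsf A_v$. These factors commute, and at most $2w$ of them meet $A$. The others do not affect the marginal on $A$. Consequently,
$$\|\psi_A-\varphi_A\|_1\le4w\sqrt{2\lambda w}=\eta .$$

Finally, flatten the cylinder and interleave its two sheets in $\mathbb Z^2$, which keeps the interaction range bounded. Fill the rest of a square with decoupled qubits in a fixed field. Dividing both Hamiltonians by an absolute constant places them in $\mathcal G$, with $n=(w/\eta)^{\mathcal O(w)}$. ∎
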